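\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{{\rm E}}
\newcommand{\Prob}{{\rm P}}
\newcommand{\KL}{{\rm KL}}
\newcommand{\TV}{{\rm TV}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{\bf Asymptotic Sufficiency of Local Metric Ranks on Closed Manifolds and Convex Bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The local metric ranks of a sample record, for each observation, the order of its distances to the others. For a continuously distributed i.i.d.\ sample each of these rankings is distribution-free. We show that together they are asymptotically sufficient. The observations are independent and lie on a closed Riemannian manifold, or in a compact convex body of a simply connected symmetric space of nonpositive curvature, such as Euclidean space or the space of positive definite matrices. Their densities are bounded away from zero and infinity and are H\"older continuous of order $\beta$. If $\beta>1/4$, the rank matrix is asymptotically equivalent, in the sense of Le Cam, to the sample modulo the similarities of the space. If $\beta<1/4$, it is not. The threshold is the same in every fixed dimension. Consequently, every invariant test of independence has a rank-based counterpart with asymptotically the same power, uniformly over joint densities of this kind with $\beta>1/4$. The proof reconstructs the sample from its ranks in a way that is stable under replacement of observations.
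\end{abstract}

\noindent{\it Keywords:} Metric distribution function, Local metric rank, Asymptotic sufficiency, Le Cam distance, Ordinal embedding

\section{Introduction}

Directions, rotations, shapes and covariance matrices are now common kinds of data, and what they share is a distance. One approach to nonparametric inference for such data keeps only the order of the distances. Building on the metric distribution function (MDF) of \citet{Wang}, \citet{Liu} defined the local metric rank of an observation as its position in the ordering of the sample by distance from a center. Taking each observation in turn as the center gives an $n\times n$ matrix of integers. The empirical global quantiles, ranks and signs of \citet{Liu} are computed from this matrix. So are the independence test of \citet{HHG} and the ball covariance of \citet{Pan}.

A basic question for this approach is how much information the matrix loses. On the real line, ranks lose nothing asymptotically against contiguous alternatives in the standard testing problems \citep{Hajek}. Efficiency results are also available for the measure transportation ranks in Euclidean space \citep{Hallin,Deb}. We know of no published counterpart for metric ranks. Indeed, each row of the matrix is distribution-free \citep{Liu}, so a single row says nothing about the law of an i.i.d.\ sample.

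The closest earlier work concerns ordinal embedding, the recovery of points from comparisons of distances. \citet{KvL} and \citet{AC} proved consistency in $\mathbb R^p$, and \citet{CAC} studied the sphere. Let $h$ be the covering radius of the sample, which has order $(\log n/n)^{1/p}$ for uniform points. \citet{AC} obtained the error $O(h)$ from all comparisons of two distances, and reported $O(\sqrt h)$ from the comparisons contained in local ranks. \citet{LG} obtained $O(h\log(1/h))$ in geodesic spaces from all comparisons. \citet{EJ} observed that with local ranks the error cannot be much below $n^{-2}$, and gave numerical evidence for that rate. These results locate the points approximately. They do not compare the information in the ranks with the information in the sample.

This paper makes that comparison. The sample space is a closed Riemannian manifold, or a compact convex body in a simply connected symmetric space of nonpositive curvature. The observations are independent, with $\beta$-H\"older densities bounded away from zero and infinity. Ranks do not change under a similarity of the space, so the most they can retain is the sample modulo similarities, which we call its shape. We prove that for $\beta>1/4$ they asymptotically retain all of it. From the ranks alone one can generate a new sample whose shape has the same law as the original shape, up to a total variation error that tends to zero uniformly over the densities. On a closed manifold it suffices to draw uniformly among the configurations with the observed ranks. For $\beta<1/4$ no rule achieves this. The equivalence is global, and it covers all invariant decision problems with bounded loss at once.

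The proof has three parts. We first show that the ranks confine the shape to within $n^{-2+\kappa}$, for any $\kappa>0$. This accuracy is only a starting point. Hiding an arbitrary error of size $n^{-2}$ in each of $n$ points under added noise takes noise of size $n^{-3/2}$, and smoothing at that scale is harmless only for $\beta>1/3$. The second part constructs a particular reconstruction that is stable: replacing one observation moves all the other reconstructed points by $O(n^{-2+\kappa})$ in total. The third part turns this stability into sufficiency, by applying the coupling inequality of \citet{Marton} to one scale of the densities at a time.

Section~\ref{sec:prelim} gives the definitions and assumptions. Section~\ref{sec:recon} describes the reconstruction. Section~\ref{sec:suff} states the sufficiency theorem and its converse. Section~\ref{sec:test} treats tests of independence, and Section~\ref{sec:concl} discusses what remains open. The proofs are in the Appendix.

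\section{Preliminaries}\label{sec:prelim}

\subsection{Local metric ranks}

Let $(M,d)$ be a metric space, with open balls $B(u,r)$ and closed balls $\bar B(u,r)$. The MDF of a probability measure $\mu$ is $F(u,v)=\mu(\bar B(u,d(u,v)))$. For a configuration $x=(x_1,\dots,x_n)\in M^n$, put
\[
R_{ij}(x)=\#\{k: d(x_i,x_k)\le d(x_i,x_j)\}.
\]
This is the local metric rank of $x_j$ at $x_i$, and $R_{ij}/n$ is the empirical MDF at $(x_i,x_j)$. Knowing the {\it rank matrix} $R(x)$ amounts to knowing the sign of $d(x_i,x_j)-d(x_i,x_k)$ for all $i,j,k$. We write $d_\infty(x,y)=\max_i d(x_i,y_i)$.

\subsection{Sample spaces and shapes}

\begin{assumption}\label{ass:space}
$M$ is a connected smooth Riemannian manifold without boundary, of dimension $p\ge1$, and $d$ is its geodesic distance. The observations lie in a compact set $K\subset M$, and one of the following holds.
\begin{enumerate}
\item[(a)] $M$ is compact and $K=M$.
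\item[(b)] $M$ is a simply connected symmetric space of nonpositive curvature, and $K$ is geodesically convex with nonempty interior.
\end{enumerate}
\end{assumption}

Case (a) includes spheres, tori, rotation groups, Grassmannians and planar shape spaces. Case (b) includes convex bodies in $\mathbb R^p$, in hyperbolic space, and in the positive definite matrices with the affine-invariant metric.

Let $\nu$ be the volume measure of $M$, normalized so that $\nu(K)=1$. For $0<\beta\le1$ and $L>1$, let $\cF(\beta,L)$ be the class of $\nu$-densities $f$ on $K$ such that
\[
1/L\le f\le L,\qquad |f(u)-f(v)|\le L\,d(u,v)^\beta\quad(u,v\in K).
\]

\begin{assumption}\label{ass:dens}
$X=(X_1,\dots,X_n)$ has independent components, with densities $f_1,\dots,f_n\in\cF(\beta,L)$.
\end{assumption}

The densities may differ, so several samples and regression on fixed covariates are included.

Let $G$ be the group of {\it similarities} of $M$, the bijections $g$ that multiply all distances by a constant $\lambda(g)$. Unless $M=\mathbb R^p$, these are just the isometries. The {\it shape} of $x$ is its orbit $[x]=\{(gx_1,\dots,gx_n):g\in G\}$. Every $G$-invariant statistic is a function of the shape. Examples are the rank matrix and the distance matrix, the latter up to a common factor when $M=\mathbb R^p$.

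We write $\TV(\cdot,\cdot)$ for the total variation distance between two laws, or between the laws of two random elements. For shapes, $\TV([X],[Y])$ is the supremum of $|\Prob(X\in A)-\Prob(Y\in A)|$ over $G$-invariant Borel sets $A\subset M^n$.

\section{Reconstruction from local metric ranks}\label{sec:recon}

In this section $\beta\in(0,1]$ is arbitrary. We fix $\kappa\in(0,1)$ and put
\[
\eps=n^{-2+\kappa}.
\]
Throughout, $c$ and $C$ denote positive constants that depend only on $M,K,\beta,L,\kappa$.

\subsection{Localization of the shape}

Each observation takes part in about $n^2$ comparisons, and about $n^\kappa$ of them are within $\eps$ of a tie. Proposition~\ref{prop:loc} says that these near ties hold the whole configuration in place. Its proof is in Appendix~\ref{app:loc}.

\begin{proposition}\label{prop:loc}
Under Assumptions~\ref{ass:space} and~\ref{ass:dens}, the following holds with probability at least $1-Cn^{-2}$. For every $y\in K^n$ with $R(y)=R(X)$ there is $g\in G$ with $d_\infty(X,gy)\le C\eps$.
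\end{proposition}

\subsection{A stable reconstruction}

For an ordered triple $e=(i,j,k)$ of distinct indices, write $y_e=(y_i,y_j,y_k)$. Put
\[
s(u,v,w)=\log d(u,v)-\log d(u,w).
\]
A rank matrix $R$ determines signs and weights
\[
\sigma_e=\sign(R_{ij}-R_{ik}),\qquad \chi_e=\theta(R_{ij}/n)\,\theta(R_{ik}/n)\,\theta(R_{jk}/n).
\]
Here $\theta$ is a fixed Lipschitz cutoff, specified in Appendix~\ref{app:conv}, which discards very small and very large triangles. Our reconstruction is a critical point of the $G$-invariant function
\begin{equation}\label{eq:Phi}
\Phi_R(y)=\frac{\eps}{n^2}\sum_e\chi_e\exp\{-\sigma_e s(y_e)/\eps\}.
\end{equation}
In Proposition~\ref{prop:stable}, $T(x)$ is the copy of this critical point that is aligned with $x$. The stability property (iv) is the main point. The proof is in Appendix~\ref{app:stable}.

\begin{proposition}\label{prop:stable}
Let Assumption~\ref{ass:space} hold and let $n$ be large. There are a $G$-invariant Borel set $\Omega\subset M^n$, a Borel map $T:\Omega\to M^n$ with $T(gx)=gT(x)$, and a Borel set $E'\subset K^n$ with the following properties, where $E=T^{-1}(E')$.
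\begin{enumerate}
\item[(i)] $E\subset K^n$, and $\Prob(X\notin E)\le Cn\eps$ under Assumption~\ref{ass:dens}.
\item[(ii)] The shape $[T(x)]$ depends only on $R(x)$.
\item[(iii)] $d_\infty(x,T(x))\le\eps\diam T(x)/\diam K$ on $\Omega$. In particular, $d_\infty(x,T(x))\le\eps$ on $E$.
\item[(iv)] If $x,x'\in E$ and $J=\{i:x_i\ne x_i'\}$, then
\[
\sum_{i\notin J}d\bigl(T_i(x),T_i(x')\bigr)\le C\eps|J|.
\]
\end{enumerate}
The set $E$ is invariant under permutations of the indices. In case (a) it is a union of level sets of $R$.
\end{proposition}

\section{Asymptotic sufficiency of local metric ranks}\label{sec:suff}

\subsection{Equivalence of ranks and shapes}

\begin{definition}
A {\it resampling rule} is a Markov kernel that generates $X^*\in K^n$ from $R(X)$. The {\it deficiency} of the local metric ranks is
\[
\Delta_n(\beta,L)=\inf_{\rm rules}\ \sup_{f_1,\dots,f_n\in\cF(\beta,L)}\TV([X^*],[X]).
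\]
\end{definition}

The ranks are a function of the shape. Hence $\Delta_n\to0$ implies that observing $R(X)$ and observing $[X]$ are asymptotically equivalent experiments in the sense of \citet{LeCam}. Theorem~\ref{thm:main} is the main result, and its proof is in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:space} hold, and let $1/4<\beta\le1/2$ and $L>1$. For every $\kappa\in(0,1)$,
\[
\Delta_n(\beta,L)\le C\,n^{1/2-2\beta+\kappa}.
\]
In case (a), this bound is achieved by drawing $X^*$ uniformly from $\{y\in M^n:R(y)=R(X)\}$.
\end{theorem}

A class with $\beta>1/2$ is contained in one with $\beta=1/2$ and a larger $L$. Therefore $\Delta_n(\beta,L)\to0$ for every $\beta>1/4$.

\begin{remark}
Any invariant procedure can be applied to $X^*$ in place of $X$. It then uses only the ranks, and its risk under a bounded loss changes by $o(1)$, uniformly over the class. For example, take a von Mises--Fisher sample on a sphere. The maximum likelihood estimator of the concentration has the same limit law whether it is computed from $X^*$ or from $X$, although every row of $R(X)$ is ancillary.
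\end{remark}

\subsection{Sharpness of the threshold}

Ranks hardly see oscillations of a density at wavelengths below $n^{-2}$. In $\cF(\beta,L)$ such oscillations can have amplitude close to $n^{-2\beta}$, which is detectable from the sample when it exceeds $n^{-1/2}$. This explains the threshold, and why it does not involve $p$. Theorem~\ref{thm:lower} is proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{ass:space} hold, let $L>1$, and let $X^0$ be a uniform i.i.d.\ sample of size $n$ on $K$.
\begin{enumerate}
\item[(i)] If $\beta<1/4$, there is a sequence of densities in $\cF(\beta,L)$ whose i.i.d.\ samples $X$ satisfy
\[
\TV\bigl(R(X),R(X^0)\bigr)\to0,\qquad \TV([X],[X^0])\to1.
\]
In particular, $\liminf_n\Delta_n(\beta,L)\ge1/2$.
\item[(ii)] If $G$ is trivial and $1/4\le\beta\le1/2$, then $\Delta_n(\beta,L)\ge c\,n^{1/2-2\beta}$ for large $n$.
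\end{enumerate}
\end{theorem}

Thus, on a closed manifold without nontrivial isometries, the exponent in Theorem~\ref{thm:main} is optimal, and equivalence holds if and only if $\beta>1/4$.

\section{Independence tests based on local metric ranks}\label{sec:test}

Let $(M_1,K_1)$ and $(M_2,K_2)$ satisfy Assumption~\ref{ass:space}, with similarity groups $G_1$ and $G_2$. Let $(X_i,Y_i)$, $i\le n$, be i.i.d.\ in $K_1\times K_2$. Fix $\beta>1/4$ and $L>1$. Denote by $\mathcal H$ the class of joint densities that take values in $[1/L,L]$ and are $\beta$-H\"older with constant $L$ in each argument.

Generate $X^*$ from $R(X)$ and, independently, $Y^*$ from $R(Y)$. We use the rules constructed in the proof of Theorem~\ref{thm:main}, for a class containing $\cF(\beta,L^2)$ and with $\kappa$ so small that the bound tends to zero. Any test $\phi(X,Y)\in[0,1]$ then has the rank version
\[
\phi^*=\E\{\phi(X^*,Y^*)\mid R(X),R(Y)\}.
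\]
Corollary~\ref{cor:test} is proved in Appendix~\ref{app:test}.

\begin{corollary}\label{cor:test}
In this setting the following hold, uniformly over tests $\phi$.
\begin{enumerate}
\item[(i)] If $\phi$ is invariant under $G_1\times G_2$, then $\sup_{\mathcal H}|\E\phi^*-\E\phi|\to0$.
\item[(ii)] If both spaces are in case (a), and $\mathcal H_n\subset\mathcal H$ is invariant under $G_1\times G_2$, then $\inf_{\mathcal H_n}\E\phi^*\ge\inf_{\mathcal H_n}\E\phi-o(1)$, whether or not $\phi$ is invariant.
\item[(iii)] If $\phi$ is a permutation test of level $\alpha$, then $\phi^*$ has level $\alpha$ under independence, for arbitrary marginal laws on $K_1$ and $K_2$.
\end{enumerate}
\end{corollary}

Part (i) applies, for instance, to the permutation test based on distance covariance \citep{Lyons}. Part (ii) shows that on closed manifolds ranks cost nothing in asymptotic maximin power over invariant subclasses of $\mathcal H$.

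\section{Conclusion and discussion}\label{sec:concl}

Under Assumptions~\ref{ass:space} and~\ref{ass:dens} with $\beta>1/4$, the empirical MDF evaluated on the sample is asymptotically sufficient for all invariant inference. In these models, any inefficiency of a metric rank procedure relative to an invariant competitor comes from the way it summarizes the rank matrix.

The results assume a known manifold of fixed dimension and densities bounded below on a compact support. They do not cover unbounded supports, tree spaces or infinite-dimensional Wasserstein spaces. The case $\beta=1/4$ is settled only when $G$ is trivial. Finally, the resampling rule is a device for comparing experiments, and we have not shown that it can be implemented in polynomial time.

\appendix
\section{Proofs}

\subsection{Conventions and geometric facts}\label{app:conv}

Assumption~\ref{ass:space} holds throughout, $n$ is large, and $D=\diam K$. All $o(\cdot)$ terms are uniform in the densities and configurations under discussion. We use three standard facts.

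\medskip\noindent(G1) For $u\in K$, $0<r\le D$ and $t>0$, we have $cr^p\le\nu(K\cap\bar B(u,r))\le Cr^p$ and
\[
\nu\{v\in K:|d(u,v)-r|\le t\}\le Ct,\qquad \nu\{v\in K:d(v,M\setminus K)\le t\}\le Ct.
\]
These bounds follow from polar coordinates. In case (b) one also uses that $K$ contains the geodesic cone from each of its points to a fixed ball, and so has a Lipschitz boundary.

\medskip\noindent(G2) $G$ is a Lie group acting smoothly, and
\[
G_0=\{g\in G:1/4\le\lambda(g)\le4,\ {\rm dist}(gK,K)\le1\}
\]
is compact. Let $\mathfrak g$ be the space of vector fields that generate one-parameter subgroups of $G$, with basis $\xi_1,\dots,\xi_q$ (possibly $q=0$). These fields are linearly independent on $K$. In case (a), $\mathfrak g$ consists of all Killing fields.

\medskip\noindent(G3) In case (b), a similarity from an open ball of $M$ onto an open subset of $M$ extends uniquely to an element of $G$. A smooth field $V$ on a ball with $\langle\nabla_\zeta V,\zeta\rangle=b|\zeta|^2$, for a constant $b$ and all tangent vectors $\zeta$, extends to an element of $\mathfrak g$. Indeed, if $M=\mathbb R^p$ we can remove a dilation. Otherwise the curvature tensor has constant nonzero norm, which forces the ratio to be $1$ and $b$ to be $0$. Local isometries and local Killing fields of a complete, simply connected, analytic Riemannian manifold extend globally \citep[Chapter VI]{KN}; see also \citet{Nomizu}.

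\medskip
We now fix the cutoff. By (G1) there is $C_0\ge1$ such that the MDF of every density in $\cF(\beta,L)$ satisfies $d(u,v)^p/C_0\le F(u,v)\le C_0d(u,v)^p$. Put
\[
r_1=\rho(4C_0^2)^{-1/p},\qquad r_2=4\rho(4C_0^2)^{1/p}.
\]
Choose $\rho>0$ so small that $2r_2$ is below the injectivity radius and $K$ contains a ball $B(o,10\rho)$. Let $\theta:\mathbb R\to[0,1]$ be Lipschitz, equal to $1$ on $[\rho^p/C_0,\,C_0(4\rho)^p]$, and equal to $0$ outside $[\rho^p/(2C_0),\,2C_0(4\rho)^p]$. Then
\begin{equation}\label{eq:theta}
\begin{aligned}
\theta(F(u,v))&=1&&\text{if }d(u,v)\in[\rho,4\rho],\\
\theta(t)&=0&&\text{if }d(u,v)\notin[r_1,r_2]\text{ and }|t-F(u,v)|\le c.
\end{aligned}
\end{equation}

Let $\cT\subset K^3$ be the compact set of triples whose three distances lie in $[r_1,r_2]$. The function $s$ is smooth near $\cT$. On $\cT\cap\{s=0\}$ its gradient in each of the three arguments is nonzero. For the first argument this is because $v\neq w$ are equidistant from $u$, and so lie in different directions. Hence, with any two arguments fixed and the integral taken in the third,
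\begin{equation}\label{eq:thin}
\int 1_{\cT}\,e^{-|s|/(2\eps)}\,d\nu\le C\eps.
\end{equation}

For $x\in M^n$ and $z\in\bigoplus_iT_{x_i}M$, let $\|z\|_r$ be the $\ell^r$ norm of $(|z_i|)_i$, and let $\exp_xz=(\exp_{x_i}z_i)_i$. A vector field $V$ gives the element $V(x)=(V(x_i))_i$. Define
\[
\Pi z=\frac1n\sum_{r=1}^q\langle\xi_r(x),z\rangle\,\xi_r(x),\qquad
\Gamma=\Bigl(\frac1n\langle\xi_r(x),\xi_{r'}(x)\rangle\Bigr)_{r,r'\le q}.
\]
Thus $\Pi z=0$ if and only if $z$ is orthogonal to $\xi(x)$ for every $\xi\in\mathfrak g$.

\subsection{Three geometric lemmas}

In the first lemma, the chain with increasing gaps is taken from \citet[Lemma 4]{AC} and the midpoint argument from \citet{LG}.

\begin{lemma}\label{lem:qual}
For every $\delta>0$ there is $\eta>0$ with the following property. If $x,y\in K^n$, $R(x)=R(y)$ and $x$ is $\eta$-dense in $K$, then $d_\infty(x,gy)\le\delta$ for some $g\in G$.
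\end{lemma}

\begin{proof}
Take a sequence of such pairs with $\eta\to0$. It suffices to show that $\inf_gd_\infty(x,gy)\to0$ along a subsequence.

Suppose $d(x_i,x_j)\le r$, where $r\ge4\eta$. Let $\gamma$ be a minimizing unit-speed geodesic in $K$ of length $D/2$ that starts at $x_i$. Put $u_0=x_i$, and let $u_l$ be a point of $x$ within $\eta$ of $\gamma(2rl^2)$, for $1\le l\le\sqrt{D/(4r)}$. Then
\[
d(x_j,u_0)<d(u_0,u_1)<d(u_1,u_2)<\cdots,\qquad d(u_l,u_{l+1})\le d(u_l,u_{l'})\quad(l'>l).
\]
These comparisons are recorded in $R$. So the points of $y$ corresponding to the $u_l$ are $d(y_i,y_j)$-separated. Comparing volumes gives
\[
d(y_i,y_j)\le Cr^{1/(2p)}\diam y.
\]

Pass to a subsequence on which $\diam y$ is bounded below or tends to zero. In the first case put $M'=M$. In the second, write $y$ in normal coordinates at $y_1$, divide by $\diam y$, and put $M'=\mathbb R^p$. By the Arzel\`a--Ascoli argument, the maps $x_i\mapsto y_i$ converge uniformly along a subsequence to a continuous nonconstant map $\varphi:K\to M'$. It satisfies
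\begin{equation}\label{eq:iso}
d(u,v)\le d(u,w)\ \Longrightarrow\ d(\varphi u,\varphi v)\le d(\varphi u,\varphi w).
\end{equation}
This is clear when the first inequality is strict. The general case follows by moving $v$ slightly towards $u$.

By \eqref{eq:iso}, a fibre of $\varphi$ with at least two points is open in $K$. It is also closed, so $\varphi$ is injective. By invariance of domain, $\varphi$ is open on the interior of $K$. In case (a) this forces $M'=M=\varphi(M)$, and we put $B=M$. In case (b), let $B$ be a small ball around an arbitrary interior point.

In both cases, for $u,v\in B$, some midpoint of $\varphi u$ and $\varphi v$ has the form $\varphi w'$. Let $w$ be a midpoint of $u$ and $v$. After exchanging $u$ and $v$ if necessary, $d(u,w)\le d(u,w')$. Then \eqref{eq:iso} gives
\[
d(\varphi w,\varphi v)=d(\varphi w,\varphi u)\le d(\varphi u,\varphi v)/2,
\]
so $\varphi w$ is a midpoint of $\varphi u$ and $\varphi v$. By repeated bisection and continuity, the ratio $d(\varphi u,\varphi v)/d(u,v)$ does not change when $v$ moves towards $u$ along a minimizing geodesic. By \eqref{eq:iso} it depends only on $u$, and by symmetry it is constant on $B$.

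In case (a) this says that $\varphi\in G$. In case (b), $M'=\mathbb R^p$ is now possible only if $M$ is flat, so $M'=M$. By (G3) and the connectedness of the interior of $K$, $\varphi$ is the restriction of an element of $G$.
\end{proof}

The second lemma is an infinitesimal version of the first. For a vector field $V$, let $ds(V)$ be the derivative of $s$ at $(u,v,w)$ in the direction $(V(u),V(v),V(w))$.

\begin{lemma}\label{lem:rigid}
Let $V$ be a continuous vector field on $K$. Suppose that $ds(V)=0$ at every triple of interior points with $s=0$ and all three distances in $[\rho,4\rho]$. Then $V$ is the restriction of an element of $\mathfrak g$.
\end{lemma}

\begin{proof}
Let $\gamma$ be a unit-speed geodesic in the interior of $K$, defined on an open interval of length more than $8\rho$. Put $\psi(t)=\langle V(\gamma(t)),\dot\gamma(t)\rangle$. The first variation formula at the triple $(\gamma(t),\gamma(t+r),\gamma(t-r))$ gives
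\[
\psi(t+r)+\psi(t-r)=2\psi(t),\qquad \rho\le r\le2\rho.
\]
Mollify $\psi$ and compare the second derivatives of this identity in $t$ and in $r$. This shows that $\psi$ is affine at distance more than $\rho$ from the ends of the interval. The identity with $r=\rho$ extends this to the whole interval. Let $b(\gamma)$ be the slope, which does not depend on the orientation of $\gamma$.

In case (a), $\psi$ is bounded on $\mathbb R$, so all slopes are $b=0$. In case (b), consider two geodesics through a point $u\in B(o,\rho)$, oriented to make an angle of at least $\pi/2$. Their points at distance $\rho$ from $u$ are between $\sqrt2\rho$ and $2\rho$ apart, by nonpositive curvature. The hypothesis at this triple says that the two slopes are equal. Hence all geodesics meeting $B(o,\rho)$ have a common slope $b$.

For nearby points $u,v$, in $M$ in case (a) and in $B(o,\rho)$ in case (b), we obtain
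\[
\langle V(u),\exp_u^{-1}v\rangle+\langle V(v),\exp_v^{-1}u\rangle=-b\,d(u,v)^2.
\]
Fixing $p$ points $v$ in independent directions shows that $V$ is smooth there. Then $\psi'=b$ gives $\langle\nabla_\zeta V,\zeta\rangle=b|\zeta|^2$. This settles case (a).

In case (b), (G3) allows us to subtract an element of $\mathfrak g$ so that $V=0$ on $B(o,\rho)$. Then $\psi$ vanishes along every geodesic in the interior of $K$ that meets this ball. The directions of these geodesics span the tangent space at every interior point, so $V=0$.
\end{proof}

\begin{lemma}\label{lem:slice}
Let $x\in K^n$ satisfy $\Gamma\succeq cI$, and let $t=d_\infty(x,y)$ be sufficiently small. Then there is $g\in G$ with $gy=\exp_xz$, $\Pi z=0$ and $\|z\|_\infty\le Ct$.
\end{lemma}

\begin{proof}
For $a\in\mathbb R^q$, let $g_a$ be the time-one flow of $\sum_ra_r\xi_r$. The map
\[
a\mapsto\bigl(n^{-1}\langle\xi_r(x),\exp_x^{-1}(g_ay)\rangle\bigr)_{r\le q}
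\]
is $O(t)$ at $a=0$, and its derivative is $\Gamma+O(t+|a|)$. By the contraction principle it has a zero with $|a|\le Ct$.
\end{proof}

\subsection{Nearly tied triples}

Under Assumption~\ref{ass:dens}, let $\bar f=n^{-1}\sum_if_i$, which belongs to $\cF(\beta,L)$.

We use the matrix Bernstein inequality \citep[Theorem 1.6]{Tropp}. Let $Z_k$ be independent centered matrices of size at most $n\times n$, with $\|Z_k\|_{\rm op}\le b$. Suppose that $\sum_k\E Z_kZ_k^\top$ and $\sum_k\E Z_k^\top Z_k$ have operator norm at most $\tau^2$. Then
\[
\Prob\Bigl(\Bigl\|\sum_kZ_k\Bigr\|_{\rm op}\ge t\Bigr)\le2n\exp\Bigl(-\frac{t^2}{2\tau^2+2bt/3}\Bigr).
\]

\begin{lemma}\label{lem:conc}
Let Assumption~\ref{ass:dens} hold. Let $h:K^3\to[-C,C]$ be measurable, and suppose that the integral of $|h|$ in each argument, with the other two fixed, is at most $C\eps$. Put
\[
h_2(u,v)=\frac1\eps\int h(u,v,w)\bar f(w)\,d\nu(w),\qquad h_1(u)=\int h_2(u,v)\bar f(v)\,d\nu(v).
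\]
Let $U_{ii}=0$ and $U_{ij}=(n^2\eps)^{-1}\sum_{k\ne i,j}h(X_i,X_j,X_k)$ for $i\ne j$. With probability at least $1-Cn^{-2}$,
\[
\bigl\|U-n^{-1}(h_2(X_i,X_j))_{i,j}\bigr\|_{\rm op}+\max_i\Bigl|\sum_jU_{ij}-h_1(X_i)\Bigr|\le n^{-\kappa/3}.
\]
\end{lemma}

\begin{proof}
Form $\tilde U$ by subtracting from each term $h(X_i,X_j,X_k)$ its conditional expectation given $X_i,X_j$. We have $|h_2|\le C$, and $U_{ij}-\tilde U_{ij}=n^{-1}h_2(X_i,X_j)+O(n^{-2})$ for $i\ne j$. By Hoeffding's inequality, with the required probability,
\[
n^{-1}\sum_jh_2(X_i,X_j)=h_1(X_i)+O(n^{-1/2}\log n)\quad\text{for all }i.
\]
It remains to bound $N(\tilde U)$, where $N$ is the norm $N(U)=\|U\|_{\rm op}+\max_i|\sum_jU_{ij}|$.

We decouple by the usual splitting of the indices. For $I\subset\{1,\dots,n\}$, let $\tilde U^I$ keep only the terms with $i,j\notin I$ and $k\in I$. Then $\tilde U$ is eight times the average of $\tilde U^I$ over all $I$. Fix $I$, and let $\E'$ denote expectation given $(X_i)_{i\notin I}$. Let $Z_k$ have entries $h(X_i,X_j,X_k)$ for distinct $i,j\notin I$, and zero entries otherwise. Since $n^2\eps=n^\kappa$,
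\[
\tilde U^I=n^{-\kappa}\sum_{k\in I}(Z_k-\E'Z_k).
\]

Put $\ell=\log^2n$. Given $X_i$ and $X_k$, the $i$th absolute row sum of $Z_k$ is a sum of independent bounded nonnegative variables with total mean at most $Cn\eps\le C$. It therefore exceeds $\ell$ with probability at most $Ce^{-\ell}$. The same holds for columns. Let $Z_k'=Z_k$ if all absolute row and column sums are at most $\ell$, and $Z_k'=0$ otherwise.

Given $(X_i)_{i\notin I}$, the matrices $Z_k'$ are independent and have norm at most $\ell$. The absolute row sums of $\E'Z_k'Z_k'^\top$ are at most
\[
\ell\max_i\sum_j\E'|h(X_i,X_j,X_k)|\le C\ell n\eps,
\]
and likewise for $\E'Z_k'^\top Z_k'$. The same bound holds for the second moment of each row sum of $Z_k'$. Apply the matrix and scalar Bernstein inequalities with $b=2\ell$ and $\tau^2=C\ell n^\kappa$. They give
\[
N\Bigl(\sum_{k\in I}(Z_k'-\E'Z_k')\Bigr)\le C\ell n^{\kappa/2}
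\]
outside an event of probability $Cne^{-\ell}$. All these matrices are polynomially bounded in $n$, so
\[
\E\bigl(N(\tilde U^I)-C\ell n^{-\kappa/2}\bigr)_+\le n^Ce^{-\ell}.
\]
By convexity the same holds for $\tilde U/8$. Markov's inequality finishes the proof.
\end{proof}

The next lemma evaluates the limits of the integrals $h_2$. In it, the arguments of $s$ may be taken in any order.

\begin{lemma}\label{lem:coarea}
Let $h_n\to h$ uniformly, where these functions are continuous on $K^3$ and vanish off $\cT$. Put
\[
I_n^\pm(u,v)=\frac1\eps\int_Kh_n\,1\{\pm s>0\}\,e^{-|s|/\eps}\,d\nu(w).
\]
These functions are uniformly bounded. For every $u$ and almost every $v$,
\[
I_n^\pm(u_n,v_n)\to\int_{\{w\in K:\,s=0\}}\frac{h}{|\nabla_ws|}\qquad\text{whenever }(u_n,v_n)\to(u,v)\text{ in }K^2.
\]
The last integral is with respect to surface measure, normalized as $\nu$ is.
\end{lemma}

\begin{proof}
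Boundedness follows from \eqref{eq:thin}. Only a neighborhood of $\{s=0\}$ contributes to the limit. After a partition of unity, we can use $s$ as one of the coordinates of $w$, in a chart depending smoothly on $(u,v)$. Substitute $s=\eps t$. Dominated convergence gives the limit, provided that $\partial K$ has surface measure zero in the relevant part of the hypersurface $\{w:s=0\}$.

Fix $u$. Near $\cT$, the set $\{(v,w):s=0\}$ is a manifold on which both projections are submersions. The preimage of the null set $\partial K$ under the projection to $w$ is therefore null. By Fubini's theorem, the proviso holds for almost every $v$.
\end{proof}

For a configuration $x$ of distinct points, put $s_e=s(x_e)$. Let $\nabla s_e\in\bigoplus_iT_{x_i}M$ be its gradient, which is supported on the three indices of $e$. Define
\[
\omega_e=\frac{\chi_e\,e^{-|s_e|/\eps}}{n^2\eps},\qquad
\bar\omega_e=\frac{1_{\cT}(x_e)\,e^{-|s_e|/(2\eps)}}{n^2\eps},
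\]
\[
S=\sum_e\omega_e\sigma_e\nabla s_e,\qquad H=\sum_e\omega_e\nabla s_e\nabla s_e^\top,\qquad
W_{ij}=1\{i\ne j\}\sum_{e\ni i,j}\bar\omega_e.
\]
Given a constant $C_1$, an integer $m$ and a sequence $\eta_n\to0$, call $x\in K^n$ {\it $\eps$-regular} if it satisfies the following conditions.
\begin{enumerate}
\item[(R1)] The points are distinct and $\eta_n$-dense in $K$, all $s_e$ are nonzero, $\chi_e=0$ unless $x_e\in\cT$, and $\Gamma\succeq I/C_1$.
\item[(R2)] The row sums of $W$ are at most $C_1$, and the entries of $W^m$ are at most $C_1/n$.
\item[(R3)] $\|S\|_\infty\le\eta_n$.
\item[(R4)] $H+\Pi\succeq I/C_1$.
\end{enumerate}

\begin{lemma}\label{lem:regular}
One can choose $C_1$, $m$ and $\eta_n$ so that, under Assumption~\ref{ass:dens}, $X$ is $\eps$-regular with probability at least $1-Cn^{-2}$.
\end{lemma}

\begin{proof}
{\it Step 1: an event of high probability.} Let $F$ be the MDF of $\bar f$, and put
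\[
\chi(u,v,w)=\theta(F(u,v))\,\theta(F(u,w))\,\theta(F(v,w)).
\]
By (G1) and \eqref{eq:theta}, $\chi$ is continuous and vanishes off $\cT$. Partition $K$ into $O(n^{1/4})$ pieces of diameter at most $n^{-1/(4p)}$. Let $\mathcal E$ be the event on which the following hold.
\begin{itemize}
\item The points are distinct and all $s_e$ are nonzero.
\item $|R_{ij}/n-F(X_i,X_j)|\le n^{-1/3}$ for all $i\ne j$.
\item The empirical measure and $\bar f\nu$ differ by at most $n^{-1/3}$ on each piece.
\item The conclusion of Lemma~\ref{lem:conc} holds for the kernels
\[
1_{\cT}e^{-|s|/(2\eps)},\qquad \chi e^{-|s|/\eps}\sign(s)\nabla s,\qquad \chi e^{-|s|/\eps}\nabla s\nabla s^\top,
\]
taken entry by entry in a measurable orthonormal frame, with the arguments in every order.
\end{itemize}
By (G1), Hoeffding's inequality and \eqref{eq:thin}, $\Prob(\mathcal E)\ge1-Cn^{-2}$. The rest of the proof is deterministic and concerns $x\in\mathcal E$. By \eqref{eq:theta}, $\chi_e=0$ unless $x_e\in\cT$.

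{\it Step 2: condition (R2).} The first kernel shows that the symmetric matrix $W$ has bounded row sums. It also gives $W=W'+W''$, where $W'$ has entries $O(1/n)$ and $\|W''\|_{\rm op}\le Cn^{-\kappa/3}$. The absolute row and column sums of $W''$ are then bounded. Take $m\ge3/\kappa$ and write
\[
W^m=(W'')^m+\sum_{l<m}W^lW'(W'')^{m-1-l}.
\]
Each term has entries $O(1/n)$. This proves (R2).

{\it Step 3: passage to a limit.} Take any sequence of densities and of configurations $x\in\mathcal E$, with $n\to\infty$. It suffices to find a subsequence along which the covering radius and $\|S\|_\infty$ tend to zero, while the least eigenvalues of $\Gamma$ and $H+\Pi$ stay bounded below. We may assume that $\bar f\to f$ uniformly. Then $\chi$ converges uniformly to its analogue $\chi_f$ for $f$. The empirical measure converges weakly to $f\nu$, which gives the assertions on the covering radius and on $\Gamma$.

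By (R2), replacing $\chi_e$ by $\chi(x_e)$ changes $S$ in supremum norm, and $H$ in operator norm, by $O(n^{-1/3})$. So, in these norms,
\begin{equation}\label{eq:Happrox}
S_i=S_n(x_i)+o(1),\qquad H={\rm diag}(A_n(x_i))+n^{-1}(B_n(x_i,x_j))_{i,j}+o(1).
\end{equation}
Here $S_n$ and $A_n$ are sums of functions of type $h_1$ over the three positions of one index in a triple. Similarly, $B_n$ is a sum of functions of type $h_2$ over the six positions of two indices.

By Lemma~\ref{lem:coarea}, $B_n$ is bounded, and there is $B$ such that, for every $u$ and almost every $v$,
\begin{equation}\label{eq:Bconv}
B_n(u_n,v_n)\to B(u,v)\quad\text{whenever }(u_n,v_n)\to(u,v).
\end{equation}
Integrate the conclusion of that lemma in $v$. The two signs have the same limit, so $S_n(u_n)\to0$ whenever $u_n\to u$. Hence $\|S\|_\infty\to0$. In the same way $A_n(u_n)\to A(u)$ for some $A$. Thus $A$ is continuous and $A_n\to A$ uniformly.

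The matrix $A(u)$ is an integral of the nonnegative terms $\nabla_us\nabla_us^\top$, and it is positive definite. To see this, note that for a nonempty open set of unit vectors $\zeta$ at $u$, the geodesic $\exp_u(t\zeta)$, $0<t\le4\rho$, lies in the interior of $K$. In case (b) one aims at $B(o,\rho)$. For $\rho<t<2\rho$, the triple $(\exp_u(t\zeta),u,\exp_u(2t\zeta))$ has $s=0$, $\chi_f=1$ and $\nabla_us=-\zeta/t$.

{\it Step 4: condition (R4).} Suppose that the least eigenvalue of $H+\Pi$ tends to zero along a subsequence. Let $z$ be a corresponding eigenvector with $\|z\|_2^2=n$, and put
\[
V_n(u)=-A(u)^{-1}\frac1n\sum_j\Bigl\{B_n(u,x_j)+\sum_r\xi_r(u)\xi_r(x_j)^\top\Bigr\}z_j.
\]
By \eqref{eq:Happrox}, $\|z-V_n(x)\|_2=o(\sqrt n)$. If $u_n$ and $u_n'$ have the same limit, then \eqref{eq:Bconv} and the extended continuous mapping theorem give
\[
\frac1n\sum_j|B_n(u_n,x_j)-B_n(u_n',x_j)|^2\to0
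\]
in a local frame. By the Cauchy--Schwarz inequality, the fields $V_n$ are therefore bounded and asymptotically equicontinuous. A subsequence converges uniformly to a continuous field $V$ with $\int|V|^2f\,d\nu=1$.

The operator $H+\Pi$ is bounded, so $n^{-1}\langle V(x),(H+\Pi)V(x)\rangle\to0$. Both $H$ and $\Pi$ are nonnegative, so each part tends to zero. The part with $\Pi$ shows that $V$ is orthogonal to $\mathfrak g$ in $L^2(f\nu)$. By \eqref{eq:Happrox}, \eqref{eq:Bconv} and weak convergence, the part with $H$ has the same limit as
\[
\int\langle V,A_nV\rangle\bar f\,d\nu+\iint\langle V(u),B_n(u,v)V(v)\rangle\bar f(u)\bar f(v)\,d\nu^2
=\frac1\eps\int\chi e^{-|s|/\eps}\,ds(V)^2\,\bar f^{\otimes3}\,d\nu^3.
\]
The equality comes from expanding the square. By Lemma~\ref{lem:coarea}, the limit is an integral of $\chi_f\,ds(V)^2$ over $\{s=0\}\cap K^3$ against a positive density. Since it vanishes, $V$ satisfies the hypothesis of Lemma~\ref{lem:rigid}. Thus $V\in\mathfrak g$, and orthogonality gives $V=0$, a contradiction.
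\end{proof}

We record three consequences of regularity. By (R1) and (R2),
\begin{equation}\label{eq:deg}
\sum_{e\ni i}\omega_e(1+|s_e|/\eps)\le2\sum_{e\ni i}\bar\omega_e\le C.
\end{equation}
By (R4), the diagonal blocks satisfy $H_{ii}\succeq cI$, because $\Pi_{ii}=O(1/n)$. Finally, for $t\ge0$, iterating $m$ times and using (R2) gives
\begin{equation}\label{eq:max}
|z_i|\le C\Bigl(t+\sum_jW_{ij}|z_j|\Bigr)\ \text{for all }i\quad\Longrightarrow\quad
\|z\|_\infty\le C'\bigl(t+n^{-1/2}\|z\|_2\bigr).
\end{equation}

\subsection{Proof of Proposition~\ref{prop:loc}}\label{app:loc}

By Lemma~\ref{lem:regular}, it suffices to prove the following deterministic statement:
\begin{equation}\label{eq:loc}
x\text{ is $\eps$-regular},\ y\in K^n,\ R(y)=R(x)\quad\Longrightarrow\quad d_\infty(x,gy)\le C\eps\text{ for some }g\in G.
\end{equation}
By Lemmas~\ref{lem:qual} and~\ref{lem:slice}, we can write $gy=\exp_xz$ with $\Pi z=0$ and $t=\|z\|_\infty=o(1)$. The configurations $x$ and $gy$ have the same signs. So Taylor's formula gives, for every $e$ with $\chi_e>0$,
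\begin{equation}\label{eq:onesided}
\sigma_e\langle\nabla s_e,z\rangle\ge-|s_e|-Ct^2.
\end{equation}
Put $\tau=\eps+t^2+\eta_nt$. We use the identity $|a|=a+2a_-$, where $a_-$ is the negative part. By (R3), \eqref{eq:deg} and \eqref{eq:onesided},
\[
\sum_e\omega_e|\langle\nabla s_e,z\rangle|=\langle S,z\rangle+2\sum_e\omega_e\bigl(\sigma_e\langle\nabla s_e,z\rangle\bigr)_-\le Cn\tau.
\]
Hence $\langle z,Hz\rangle\le Cnt\tau$, and (R4) gives $n^{-1/2}\|z\|_2\le C\sqrt{t\tau}$.

We repeat this argument at a single index $i$. Let $\nabla_is_e$ be the $i$th block of $\nabla s_e$. Since $H_{ii}\succeq cI$ and the gradients are bounded,
\[
c|z_i|\le\sum_{e\ni i}\omega_e|\langle\nabla_is_e,z_i\rangle|
=\langle S_i,z_i\rangle+2\sum_{e\ni i}\omega_e\bigl(\sigma_e\langle\nabla_is_e,z_i\rangle\bigr)_-.
\]
By \eqref{eq:onesided}, each negative part is at most $|s_e|+Ct^2+C\sum_{j\in e,\,j\ne i}|z_j|$. Therefore $|z_i|\le C(\tau+\sum_jW_{ij}|z_j|)$. Now \eqref{eq:max} gives $t\le C(\tau+\sqrt{t\tau})$, and so $t\le C\tau$. Since $t^2+\eta_nt=o(t)$, we conclude that $t\le C\eps$. \qed

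\subsection{Proof of Proposition~\ref{prop:stable}}\label{app:stable}

Put $\eps'=n^{-2+\kappa/2}=o(\eps)$. Call a configuration {\it good} if it is both $\eps$-regular and $\eps'$-regular. By Lemma~\ref{lem:regular}, applied with $\kappa$ and $\kappa/2$, $X$ is good with probability at least $1-Cn^{-2}$. Let
\[
\Omega_0=\{x\in K^n:\diam x\ge D/3,\ R(x)=R(x^\circ)\text{ for some good }x^\circ\},\qquad\Omega=G\Omega_0.
\]
From here on, all weights are taken at the scale $\eps$.

\medskip{\it Step 1: estimates on $\Omega_0$.} Let $x\in\Omega_0$, with good configuration $x^\circ$. By \eqref{eq:loc} at the scale $\eps'$ and a comparison of diameters,
\begin{equation}\label{eq:near}
d_\infty(x,gx^\circ)\le C\eps'\quad\text{for some }g\in G_0.
\end{equation}
The numbers $\chi_e$ and $\sigma_e$ are the same for $x$ and $x^\circ$. If $\chi_e>0$, then $s$ has bounded derivatives near $x_e$, and $s(x_e)=s(x_e^\circ)+O(\eps')$. Thus $\omega_e(x)=(1+o(1))\omega_e(x^\circ)$.

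Applying $g\in G_0$ to $x^\circ$ preserves (R3), (R4) and the bound on $\Gamma$, up to constants. This is because $s$ is invariant, and $g$ acts on $\mathfrak g$ by a bounded map with bounded inverse. Passing from $gx^\circ$ to $x$ by parallel transport changes $S$, $H$, $\Pi$ and $\Gamma$ by $o(1)$, in view of \eqref{eq:deg}. So at $x$ we have
\[
\|S\|_\infty=o(1),\qquad H+\Pi\succeq cI,\qquad\Gamma\succeq cI,\qquad\|H_{ij}\|_{\rm op}\le CW_{ij}(x^\circ)\quad(i\ne j).
\]

Let $t=\|(H+\Pi)z\|_\infty$. Then $n^{-1/2}\|z\|_2\le Ct$, and hence $\|\Pi z\|_\infty\le Ct$. Solving the $i$th equation for $z_i$ gives the hypothesis of \eqref{eq:max}, so $\|z\|_\infty\le Ct$. Since $H+\Pi$ is symmetric, duality yields
\begin{equation}\label{eq:inv}
\|(H+\Pi)^{-1}\|_{r\to r}\le C\qquad(r=1,\infty).
\end{equation}

\medskip{\it Step 2: definition of $T$.} Let $\Phi_x(z)=\Phi_{R(x)}(\exp_xz)$, with $\Phi_R$ as in \eqref{eq:Phi}, and put
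\[
\Psi_x(z)=\nabla\Phi_x(z)+\Pi z.
\]
Writing $s_e(z)=s((\exp_xz)_e)$, the term of $\Phi_x$ indexed by $e$ is
\[
\eps^2\omega_e\exp\{-\sigma_e(s_e(z)-s_e(0))/\eps\}.
\]
Let $\|z\|_\infty\le c_0\eps$, where $c_0\le1$. The gradient of this term is $O(\eps\omega_e)$. Its Hessian is $\omega_e\nabla s_e\nabla s_e^\top+O((c_0+\eps)\omega_e)$, and is supported on the indices of $e$. By \eqref{eq:deg}, the derivative of $\Psi_x$ differs from $H+\Pi$ by at most $C(c_0+\eps)$ in both norms of \eqref{eq:inv}. Fix $c_0$ small. On the convex set $\{\|z\|_\infty\le c_0\eps\}$ we then have
\begin{equation}\label{eq:expand}
\|z-\tilde z\|_r\le C\|\Psi_x(z)-\Psi_x(\tilde z)\|_r\qquad(r=1,\infty).
\end{equation}
Moreover $\Psi_x(0)=-\eps S$ has supremum norm $o(\eps)$. So the map $z\mapsto z-(H+\Pi)^{-1}\Psi_x(z)$ is a contraction of this set into itself. Hence $\Psi_x$ has a unique zero $z(x)$ there, and $\|z(x)\|_\infty=o(\eps)$. Define $T(x)=\exp_xz(x)$.

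We claim that both terms of $\Psi_x$ vanish at $z(x)$. Write $\Pi z(x)=\xi(x)$ with $\xi=\sum_ra_r\xi_r$. Let $\tilde\xi$ be the pullback of $\xi(T(x))$ by the derivative of $\exp_x$, so that $\|\tilde\xi-\xi(x)\|_\infty\le C\eps|a|$. The invariance of $\Phi_R$ gives $\langle\nabla\Phi_x(z(x)),\tilde\xi\rangle=0$. Therefore
\[
0=\langle\xi(x),\tilde\xi\rangle\ge(c-C\eps)\,n|a|^2,
\]
and $a=0$. Thus $T(x)$ is the unique critical point of $\Phi_{R(x)}$ of the form $\exp_xz$ with $\Pi z=0$ and $\|z\|_\infty\le c_0\eps$.

If $x$ and $gx$ both belong to $\Omega_0$, then $\lambda(g)\le3$, and this characterization gives $T(gx)=gT(x)$. So $T$ extends equivariantly to $\Omega$. The set $\Omega_0$ is $\sigma$-compact, and $T$ is continuous on it because $R$ is locally constant there. The extension therefore has a $\sigma$-compact graph and is Borel. Property (iii) holds on $\Omega_0$ and is invariant under $G$.

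\medskip{\it Step 3: properties (i) and (ii).} Let $x,x'\in\Omega_0$ have the same rank matrix $R$. Apply \eqref{eq:near} to both, with the same $x^\circ$. It shows that some element of $[T(x')]$ is within $o(\eps)$ of $x$. By Lemma~\ref{lem:slice}, some element of $[T(x')]$ has the form $\exp_xz$ with $\Pi z=0$ and $\|z\|_\infty=o(\eps)$. It is a critical point of $\Phi_R$, so it equals $T(x)$. This proves (ii).

Let
\[
E'=\{y\in K^n:\diam y\ge D/2,\ d(y_i,M\setminus K)>\eps\text{ for all }i\},
\]
where the last condition is void in case (a). By (iii), $E=T^{-1}(E')\subset\Omega_0$. A good configuration belongs to $E$ unless one of its points is within $2\eps$ of $M\setminus K$. Together with (G1), this proves (i).

The construction is symmetric in the indices. In case (a), \eqref{eq:loc} shows that every configuration with the ranks of a good one has diameter $(1-o(1))D$. So $E$ is exactly the set of these configurations.

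\medskip{\it Step 4: property (iv).} Let $x,x'\in\Omega_0$ differ on $J$, and let $x^\circ,x'^\circ$ be their good configurations. Define a tangent vector $\tilde z$ at $x$ by $\tilde z_i=z_i(x')$ for $i\notin J$ and $\tilde z_i=0$ for $i\in J$. We show that
\begin{equation}\label{eq:resid}
\|\Psi_x(\tilde z)\|_1\le C\eps|J|.
\end{equation}

Since $\langle\xi_r(x'),z(x')\rangle=0$, we have $|\langle\xi_r(x),\tilde z\rangle|\le C\eps|J|$. Hence $\|\Pi\tilde z\|_1\le C\eps|J|$.

Next compare $\nabla\Phi_x(\tilde z)$ with $\nabla\Phi_{x'}(z(x'))=0$, term by term. In either sum, the triples that meet $J$ contribute at most $C\eps|J|$ in $\ell^1$ norm, by \eqref{eq:deg}. For a triple $e$ that avoids $J$, the two terms differ only in the factor $\chi_e$. Now $|R_{ij}(x)-R_{ij}(x')|\le|J|$ for $i,j\notin J$, so the two factors differ by at most $C|J|/n$. The two terms therefore differ by at most
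\[
C\eps\,\frac{|J|}n\,\{\bar\omega_e(x^\circ)+\bar\omega_e(x'^\circ)\}.
\]
The sum of this over $e$ is at most $C\eps|J|$, again by \eqref{eq:deg}. This proves \eqref{eq:resid}.

By \eqref{eq:expand} with $r=1$, we get $\|\tilde z-z(x)\|_1\le C\eps|J|$, and (iv) follows. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use the following inequality of \citet{Marton}; see \citet[Chapter 8]{BLM} for general state spaces. Let $P'$ be a product probability measure on $K^n$, and let $Q$ be any probability measure on $K^n$. Then $P'$ and $Q$ can be coupled so that the expected number of unequal coordinates is at most $\sqrt{n\,\KL(Q\|P')/2}$.

Take $\Omega$, $T$ and $E$ from Proposition~\ref{prop:stable} for the class $\cF(\beta,2L^2)$. The resampling rule draws $X^*$ uniformly from the first of the following sets that has positive measure:
\[
\{y\in E:R(y)=R(X)\},\qquad\{y\in K^n:R(y)=R(X)\},\qquad K^n.
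\]
In case (a), $E$ is a union of level sets of $R$, so this is almost surely the rule stated in the theorem. Let $P$ be the law of $X$, and let $P^E=P(\cdot\mid E)$.

\medskip{\it Step 1: smoothing the densities.} Let $l_*=\lceil\log_2(1/\eps)\rceil$. For $1\le l\le l_*$ and $\delta=2^{-l}$, consider the function
\[
u\mapsto\inf_{v\in K}\{f_i(v)+L\delta^{\beta-1}d(u,v)\}.
\]
It is $L\delta^{\beta-1}$-Lipschitz. Since $t^\beta\le\delta^\beta+\delta^{\beta-1}t$, it lies between $\max(1/L,\,f_i-L\delta^\beta)$ and $f_i$. It is therefore $\beta$-H\"older with constant $2L$. Normalize it to a density $f_{i,l}$, and put $f_{i,0}=1$. For $0\le l\le l_*$ we then have
\[
f_{i,l}\in\cF(\beta,2L^2),\qquad\|f_{i,l}-f_i\|_\infty\le C2^{-l\beta},\qquad{\rm Lip}(\log f_{i,l})\le C2^{l(1-\beta)}.
\]
Let $P_l$ be the product measure with densities $f_{1,l},\dots,f_{n,l}$. Then $\KL(P\|P_l)\le Cn2^{-2l\beta}$.

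Both $P(E^c)$ and $P_l(E^c)$ are at most $Cn\eps$. Also $\int_{E^c}\log(dP/dP_l)\,dP\ge-P_l(E^c)$, because $t\log t\ge-1$. Hence
\begin{equation}\label{eq:KLcond}
\KL(P^E\|P_l)\le\log\frac1{P(E)}+\frac{\KL(P\|P_l)+P_l(E^c)}{P(E)}\le Cn2^{-2l\beta}.
\end{equation}
The last step uses $2^{-2l\beta}\ge2^{-l}\ge\eps/2$, which holds because $\beta\le1/2$.

\medskip{\it Step 2: intermediate laws.} Give $T$ one additional value outside $\Omega$, so that $E$ is $T$-measurable. Define probability measures $Q_l$ by
\[
\frac{dQ_l}{dP_l}=\E_{P_l}\Bigl(\frac{dP^E}{dP_l}\Bigm|T\Bigr).
\]
Each $Q_l$ is concentrated on $E$, where its density is bounded above and below. Under each $Q_l$, the statistic $T$ has the same law as under $P^E$. By Jensen's inequality and \eqref{eq:KLcond},
\begin{equation}\label{eq:KLQ}
\KL(Q_l\|P_l)\le Cn2^{-2l\beta}.
\end{equation}

Fix $l<l_*$. Put $\psi_i=\log(f_{i,l+1}/f_{i,l})$ and
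\[
Z(x)=\sum_i\{\psi_i(x_i)-\psi_i(T_i(x))\},\qquad x\in E.
\]
Then $\log(dQ_{l+1}/dQ_l)$ equals $Z$ plus a bounded function of $T$. That function has the same mean under both measures, so
\begin{equation}\label{eq:sym}
\KL(Q_{l+1}\|Q_l)+\KL(Q_l\|Q_{l+1})=\E_{Q_{l+1}}Z-\E_{Q_l}Z.
\end{equation}
By parts (iii) and (iv) of Proposition~\ref{prop:stable},
\[
|Z(x)-Z(x')|\le C2^{l(1-\beta)}\eps\;\#\{i:x_i\ne x_i'\}\qquad(x,x'\in E).
\]

Couple $Q_l$ with $P_l$, and $Q_{l+1}$ with $P_{l+1}$, by Marton's inequality and \eqref{eq:KLQ}. Couple $P_l$ with $P_{l+1}$ coordinate by coordinate. Gluing these gives a coupling of $Q_l$ and $Q_{l+1}$ with at most $Cn2^{-l\beta}$ unequal coordinates on average. So \eqref{eq:sym} is at most
\[
Cn\eps\,2^{l(1-2\beta)}\le Cn\eps^{2\beta}.
\]
By Pinsker's inequality, $\TV(Q_l,Q_{l+1})\le C\sqrt n\,\eps^\beta$. The same inequality shows that $P$ and $Q_{l_*}$ are both within $C\sqrt n\,\eps^\beta$ of $P_{l_*}$. Summing over $l$,
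\begin{equation}\label{eq:PQ0}
\TV(P,Q_0)\le C\sqrt n\,\eps^\beta\log n\le Cn^{1/2-2\beta+\kappa}.
\end{equation}

\medskip{\it Step 3: the rule is exact under $Q_0$.} Recall that $E\subset K^n$ and that $P_0$ is the restriction of $\nu^n$ to $K^n$. So the density of $Q_0$ with respect to $\nu^n$ on $\Omega$ is a function of $T$.

Fix a rank matrix whose level set $\mathcal C$ in $\Omega$ satisfies $\nu^n(\mathcal C\cap E)>0$. By Proposition~\ref{prop:stable}(ii), $T$ maps $\mathcal C$ into a single orbit. Let $A$ be a $G$-invariant Borel set. Let $\pi$ and $\pi_A$ be the images under $T$ of $\nu^n$ restricted to $\mathcal C$ and to $\mathcal C\cap A$. By Proposition~\ref{prop:stable}(iii), they are finite on bounded sets.

Both measures are multiplied by $\lambda(g)^{np}$ when a set is moved by $g$. Hence the density $h=d\pi_A/d\pi$ satisfies $h\circ g=h$ almost everywhere, for each $g$. By Fubini's theorem, for $\pi$-almost every $y$ we have $h(gy)=h(y)$ for Haar-almost every $g$. Any two such points $y$ lie in the same orbit, so $h$ is almost everywhere constant.

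It follows that all probability measures on $\mathcal C$ whose densities are functions of $T$ give the same mass to $A$. This applies to $Q_0(\cdot\mid\mathcal C)$ and to the uniform law on $\mathcal C\cap E$. So if $X$ had law $Q_0$, then $[X^*]$ and $[X]$ would have the same law. Under $P$, therefore,
\[
\TV([X^*],[X])\le2\,\TV(P,Q_0),
\]
and \eqref{eq:PQ0} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

For small $\delta>0$, choose at least $c\delta^{-p}$ disjoint balls of radius $\delta$ in $K$. In each, place a positive and a negative tent function on two disjoint balls of radius $\delta/2$. Adjust their heights within $[1/2,1]$ so that the integral over the ball is zero. The sum $\psi$ of all these functions satisfies
\[
|\psi|\le1,\qquad{\rm Lip}(\psi)\le C/\delta,\qquad\int\psi^2d\nu\ge c.
\]
If $a=c\delta^\beta$ with $c$ small, then $1+a\psi\in\cF(\beta,L)$. Let $X$ be an i.i.d.\ sample from this density.

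\medskip{\it The ranks.} We count near ties, as in \citet{EJ}. Let $\tilde X_i$ be the center of the chosen ball containing $X_i$, or $X_i$ itself if there is none. The law of $\tilde X$ is the same as under the uniform density. Let $J$ be the set of indices that occur in a triple of distinct indices with
\[
|d(\tilde X_i,\tilde X_j)-d(\tilde X_i,\tilde X_k)|\le4\delta.
\]
For such a triple the corresponding difference for $X$ is at most $8\delta$ in absolute value. So $\E|J|\le Cn^3\delta$ by (G1).

Almost surely, $R(X)$ is a function of $\tilde X$ and $(X_i)_{i\in J}$. Given $\tilde X$, the observations are independent, and each has Kullback--Leibler divergence at most $a^2$ from its conditional law under the uniform density. The chain rule and Pinsker's inequality give
\begin{equation}\label{eq:rankTV}
\TV\bigl(R(X),R(X^0)\bigr)\le Ca\sqrt{n^3\delta}.
\end{equation}
By the triangle inequality, we also have
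\begin{equation}\label{eq:two}
2\Delta_n(\beta,L)\ge\TV([X],[X^0])-\TV\bigl(R(X),R(X^0)\bigr).
\end{equation}

\medskip{\it Part (i).} Since $\beta<1/4$, we can choose $b$ with $3/(1+2\beta)<b<1/(2\beta)$. Take $\delta=n^{-b}$. Then \eqref{eq:rankTV} tends to zero, while $na^2$ grows like a positive power of $n$. Consider the invariant $\sigma$-compact set
\[
A=G\cdot\Bigl\{y\in K^n:\diam y\ge D/2,\ \sum_i\psi(y_i)\ge\frac{na}2\int\psi^2d\nu\Bigr\}.
\]
Both samples have diameter at least $D/2$ with probability tending to one. By Chebyshev's inequality, $\Prob(X\in A)\to1$.

If $\diam X^0\ge D/2$ and $X^0\in A$, then $\sum_i\psi(gX_i^0)\ge cna$ for some $g\in G_0$. For fixed $g\in G_0$,
\[
\E\psi(gX_1^0)=\lambda(g)^{-p}\int_{gK}\psi\,d\nu=O(\delta)=o(a).
\]
Indeed, only the balls cut by the boundary of $gK$ contribute, and (G1) applies. The map $g\mapsto\psi(gu)$ is $C/\delta$-Lipschitz on $G_0$, uniformly in $u\in K$. So it suffices to consider a $\delta^2$-net of $G_0$, which has polynomial size in $n$. Hoeffding's inequality gives the bound $e^{-cna^2}$ at each point of the net. Hence $\Prob(X^0\in A)\to0$, and with \eqref{eq:two} this proves (i).

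\medskip{\it Part (ii).} Take $\delta=c_1n^{-2}$ with $c_1$ small, so that $na^2\le1$. Put
\[
\Lambda=\prod_i(1+a\psi(X_i^0))-1,\qquad\Sigma=n^{-1/2}\sum_i\psi(X_i^0).
\]
Then $\E\Lambda^2\le2na^2$ and $\E\Sigma^4\le3$. By H\"older's inequality,
\[
c\sqrt n\,a\le\E\Lambda\Sigma\le(\E|\Lambda|)^{1/2}(\E\Lambda^2)^{1/4}(\E\Sigma^4)^{1/4}.
\]
Thus $\TV(X,X^0)=\E|\Lambda|/2\ge c\sqrt n\,a$, with $c$ independent of $c_1$. Since $G$ is trivial, this is also the distance between the shapes. The bound \eqref{eq:rankTV} equals $C\sqrt{c_1}\sqrt n\,a$. For small $c_1$, \eqref{eq:two} therefore gives $\Delta_n(\beta,L)\ge cn^{1/2-2\beta}$. \qed

\subsection{Proof of Corollary~\ref{cor:test}}\label{app:test}

Given $Y$, the $X_i$ are independent with densities in $\cF(\beta,L^2)$. By Theorem~\ref{thm:main}, the pairs $([X^*],Y)$ and $([X],Y)$ are within $o(1)$ in total variation, uniformly over $\mathcal H$. Applying the resampling rule to $Y$ shows the same for $([X^*],[Y^*])$ and $([X],[Y^*])$. Conditioning on $X$ shows the same for $([X],[Y^*])$ and $([X],[Y])$. This proves (i).

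For (ii), let $\bar\phi$ be the average of $\phi$ over the compact group $G_1\times G_2$. The law of $(X^*,Y^*)$ is invariant under this group. So, by (i),
\[
\E\phi^*=\E\bar\phi(X^*,Y^*)=\E\bar\phi(X,Y)+o(1).
\]
For a density in $\mathcal H_n$, the last expectation is an average of powers of $\phi$ at densities in $\mathcal H_n$. This proves (ii).

For (iii), recall that the average of $\phi(x,y)$ over all permutations of the entries of $y$ is at most $\alpha$. The resampling rule commutes with permutations of the indices. Under independence, $Y^*$ is therefore exchangeable and independent of $X^*$, and $\E\phi^*\le\alpha$. \qed

\end{document}
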